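\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{them}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Exact Sample-Size Threshold of\\ Direct Sparse-Change Learning in Markov Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two possibly dense Markov networks $P$ and $Q$ on $m$ variables differ on at most $d$ edges, each by at least $\beta$. Liu et al.\ showed that these edges can be identified from $n_p\gtrsim(d^2+d\beta^{-2})\log m$ and $n_q\gtrsim n_p^2/\log m$ samples, provided that the density ratio is sub-Gaussian and the Fisher information is incoherent. We determine the threshold of this problem, including its constant. The sample sizes enter only through the overlap $n_pn_q\,pq/(n_pp+n_qq)$, which assigns an information number $I_t$ to each edge $t$. The threshold is $\sum_t\exp\{-(\sqrt{I_t}-\sqrt{\log d})_+^2\}=1$. A polynomial-time estimator succeeds with $1+\varepsilon$ times the critical sample sizes, and every estimator fails with $1-\varepsilon$ times these sizes. This holds for bounded features with any well-conditioned covariance and bounded fourth moments in all directions, when $d\beta\to0$ and $d$ is at most a small power of $m$. Neither incoherence nor a tail condition on the density ratio is needed. The upper bound is non-asymptotic. When $\KL(P\|Q)$ is bounded, it shows that $\min(n_p,n_q)\gtrsim(d^2+\beta^{-2})\log m$ samples suffice.
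\end{abstract}

\section{Introduction}

Many experiments record the same system under two conditions and ask which interactions have changed. Gene regulation under two stimuli and brain connectivity during two tasks are typical examples. If each condition is described by a Markov network (MN), the task is to find the edges on which two networks differ. The networks may be too dense to be learned separately even though their difference is sparse.

Direct methods estimate the difference alone. Zhao, Cai and Li \cite{zcl} gave one for Gaussian MNs. For general pairwise MNs, Liu et al.\ \cite{liu14} fitted the density ratio $p/q$ by the Kullback--Leibler importance estimation procedure (KLIEP) with a group-lasso penalty. Its \emph{support consistency} is Theorem 1 of Liu et al.\ \cite{liu17}. For $d$ changed edges of size at least $\beta$, that theorem requires
\begin{equation}\label{eq.old}
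n_p\gtrsim (d^2+d\beta^{-2})\log m,\qquad n_q\gtrsim n_p^2/\log m .
\end{equation}
It assumes incoherence, and that the ratio model is sub-Gaussian under $Q$ on a whole ball of parameters. For bounded ratio models, the same paper removes the quadratic coupling.

Later work improved parts of this result. Fazayeli and Banerjee \cite{fb} obtained $\ell_2$ error of order $\sqrt{d\log m/\min(n_p,n_q)}$ for Ising models with a sub-Gaussian ratio. After thresholding, this still costs $d\beta^{-2}\log m$ samples. Kim, Liu and Kolar \cite{klk} de-biased KLIEP. Their simultaneous intervals resolve changes of order $\sqrt{\log m/\min(n_p,n_q)}$, for bounded ratios and an (approximately) sparse inverse Hessian. Nagumo and Fujisawa \cite{nf} allowed unbounded ratios that are tamed by a chosen weight function; their analysis uses incoherence and order $d^3\log m$ samples. Gangrade, Nazer and Saligrama \cite{gns} proved lower bounds of order $\beta^{-2}\log m$ for particular Ising and Gaussian ensembles. None of these results locates the threshold.

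In this paper we find the threshold up to a factor $1+o(1)$, as a function of $n_p$, $n_q$, $d$, $m$ and the given networks. Theorem \ref{thm.upper} is a finite-sample guarantee for a polynomial-time estimator, and Theorem \ref{thm.lower} is the matching converse. Let $M=m(m+1)/2$. For standardized features that are not too strongly correlated, the threshold is
\begin{equation}\label{eq.simple}
\int\frac{n_pn_q\,pq}{n_pp+n_qq}=\frac{2\big(\sqrt{\log M}+\sqrt{\log d}\big)^2}{\beta^2}.
\end{equation}
In particular, the factor $d$ in front of $\beta^{-2}$ in \eqref{eq.old} and the quadratic coupling both disappear.

The right side of \eqref{eq.simple} is familiar from the Gaussian sequence model \cite{bnst}. The closest work on correlated designs is by Ji and Jin \cite{jj} and Jin, Zhang and Zhang \cite{jzz}. They found optimal Hamming exponents in Gaussian linear regression with a random support and a nearly sparse Gram matrix. We borrow their idea of screening first and then cleaning connected components of a correlation graph. Here the support is arbitrary, the correlation matrix is unknown and controlled only through its spectrum, and the model is nonlinear with an unknown base distribution. We also use the logistic form of the two-sample problem \cite{qin} and the de-biasing weights of \cite{jm,aiw}. The overlap integral goes back at least to Bennett \cite{ben}.

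Section \ref{sec.method} describes the problem and the estimator. Section \ref{sec.main} states the results, and Section \ref{sec.proof} proves the upper bound from four lemmas. Section \ref{sec.assum} examines the assumptions, and Section \ref{sec.disc} discusses what remains open. The Appendix contains the remaining proofs.

\section{Direct Change Learning through the Overlap}\label{sec.method}

\subsection{Problem Formulation}

We observe $n_p$ independent samples from $P$ and, independently, $n_q$ from $Q$. The $M$ elements of $E=\{(u,v):1\le v\le u\le m\}$, where $m\ge2$, are called edges. Each edge $t=(u,v)$ has a known feature $f_t(x)=\psi_{u,v}(x_u,x_v)\in\mathbb R^b$, and $f=(f_t)_{t\in E}$. If $P$ and $Q$ are pairwise MNs with these features, then
\begin{equation}\label{eq.model}
p(x)=r(x;\theta^*)\,q(x),\qquad r(x;\theta)=\frac{\exp(\theta^\top f(x))}{\E_Q\exp(\theta^\top f)},
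\end{equation}
where $\theta^*$ is the difference of their parameters. As in the analysis of \cite{liu17}, we use only \eqref{eq.model}, so the form of $Q$ is unrestricted. The goal is to recover $S=\{t:\theta^*_t\ne0\}$.

\subsection{The Overlap Measure}

Fix $B\ge1$ and let $\X=\{x:\max_t\|f_t(x)\|\le B\}$. Observations outside $\X$ are discarded. For bounded features, $\X$ can be the whole sample space. Put
\[
\sigma(z)=\frac1{1+e^{-z}},\qquad \Lambda=n_pP+n_qQ,\qquad z^*=\log\frac{n_pp}{n_qq}.
\]
By \eqref{eq.model}, $z^*$ equals $\theta^{*\top}f$ plus a constant. The \emph{overlap measure} is $d\omega=\mathbf 1_\X\,\sigma'(z^*)\,d\Lambda$, whose density on $\X$ is $n_pn_q\,pq/(n_pp+n_qq)$. Define
\[
N=\omega(\X),\qquad \bar f=\frac1N\int f\,d\omega,\qquad H=\int(f-\bar f)(f-\bar f)^\top d\omega .
\]
We assume $N>0$. We always have $N\le\min(n_p,n_q)$. Multiplying both sample sizes by a constant multiplies $N$ and $H$ by that constant.

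\subsection{The Estimator}

The inputs are $\beta$, $d$, the regularity constant $K$ of Section \ref{sec.main}, an accuracy $\varepsilon$, a level $\delta$, and any number $N_0\in[N,KN]$. The proof fixes large constants $k_0,C_\lambda$ depending on $K$, and then a small $a$ and a large $C_1$ depending on $K$ and $\varepsilon$. Put
\[
L=\log(C_1M/\delta),\qquad \ell=\log(d/\delta),\qquad \eta=a^5/d,\qquad \lambda=C_\lambda\sqrt{N_0L}.
\]

\paragraph{Splitting.} Label the observations from $P$ by $y=1$ and those from $Q$ by $y=0$. From each dataset, of size $n$, take two disjoint batches whose sizes are independent Poisson variables with means $an$ and $(1-2a)n$. The two small batches form the \emph{pilot sample} and the two large ones form the \emph{main sample}. Each is put in random order.

\paragraph{Pilot fit.} Let $(\tilde\theta_0,\tilde\theta)$ minimize
\[
\sum_{\text{pilot}}\Big[\log\big(1+e^{\theta_0+\theta^\top f(x)}\big)-y\big(\theta_0+\theta^\top f(x)\big)\Big]+\lambda\sum_{t\in E}\|\theta_t\| .
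\]
Put $\tilde z=\tilde\theta_0+\tilde\theta^\top f$ and $T=\{t:\|\tilde\theta_t\|>\eta\beta\}$. On the main sample $(x_i,y_i)$, define
\begin{gather*}
w_i=\sigma'(\tilde z(x_i)),\qquad \hat N=\sum_iw_i,\qquad F_i=f(x_i)-\hat N^{-1}\sum_jw_jf(x_j),\\
\hat H=\sum_iw_iF_iF_i^\top,\qquad Z=\sum_i\big(y_i-\sigma(\tilde z(x_i))\big)F_i .
\end{gather*}

\paragraph{Screening.} For each scalar coordinate $j$ of $\theta$, with unit vector $\mathbf e_j$, choose numbers $g_i$, without using the main labels, such that
\begin{equation}\label{eq.weights}
\Big|\sum_iw_ig_i\Big|\le\eta,\quad
\Big\|\sum_iw_ig_iF_i-\mathbf e_j\Big\|_\infty\le\eta,\quad
\sum_iw_ig_i^2\le\frac{10K^2}{\hat N},\quad
|g_i|\le\frac{32BK^2}{\eta\hat N}.
\end{equation}
Set $\hat\theta_j=\tilde\theta_j+\sum_ig_i(y_i-\sigma(\tilde z(x_i)))$ and $V=\{t:\|\hat\theta_t\|\ge\beta/2\}$.

\paragraph{Cleaning.} Call distinct edges $s,t$ \emph{linked} if the block $\hat H_{st}$ has spectral norm greater than $\eta\hat N$, and \emph{strongly linked} if this norm is greater than $a\hat N$. For $A\subset E$, put
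\[
\chi_A=\|\hat H_{AA}^{-1/2}Z_A\|,\qquad
\alpha_A=\min\big\{\|\hat H_{AA}^{1/2}v\|:\ \|v_t\|\ge\beta\text{ for all }t\in A\big\}.
\]
Split $V$ into connected components under links, and discard those with more than $d$ edges. A remaining component $D$ is kept if at least one of the following holds:
\begin{itemize}
\item[(i)] $D$ meets $T$ or is linked to $T$;
\item[(ii)] $|D|>k_0$ and $\|Z_D\|\ge\hat N\beta\sqrt{|D|}/(8K^2)$;
\item[(iii)] $|D|\le k_0$, and some nonempty $A\subset D$ that is connected under strong links satisfies $\chi_A\ge(1-\varepsilon/2)\alpha_A-\sqrt{2\ell}$.
\end{itemize}
The estimate $\hat S$ is the union of the kept components. If a step cannot be carried out, we set $\hat S=\emptyset$.

The pilot fit and \eqref{eq.weights} are convex programs. Each required $\alpha_A$ is a minimum in at most $bk_0$ dimensions, and relative accuracy $a$ is enough for the proof. The running time is therefore polynomial for fixed $K$ and $\varepsilon$.

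\section{The Threshold for Support Consistency}\label{sec.main}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_1=\sum_t\|v_t\|$. Supports are sets of edges. The symbols $C_K,c_K$ denote positive constants that depend only on $K$ and may change from line to line.

A \emph{pattern} is a nonzero vector $v$ supported in $S^c$ with $\|v_s\|\ge\beta$ for every $s$ in its support. It represents a further change that might have occurred. For $t\in S^c$ and $s>0$, define
\begin{gather*}
I_t=\tfrac12\min\{v^\top Hv:\ v\text{ is a pattern with }v_t\ne0\},\\
\Psi(s)=\sum_{t\in S^c}\exp\Big\{-\big(s\sqrt{I_t}-\sqrt{\log d}\big)_+^2\Big\}.
\end{gather*}

\subsection{Assumptions}

All assumptions concern population quantities. Let $K\ge2$.

\begin{assum}[Correct Model]\label{as.model}
Equation \eqref{eq.model} holds, $\max(1,|S|)\le d\le M/2$, and $\|\theta^*_t\|\ge\beta$ for all $t\in S$.
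\end{assum}

\begin{assum}[Dependency]\label{as.dep}
For all $v$, $\ v^\top Hv\ge N\|v\|^2/K^2$.
\end{assum}

\begin{assum}[Bounded Moments]\label{as.mom}
We have $b\le K$ and, for all $v$, $\ \int(v^\top(f-\bar f))^4d\omega\le K^4N\|v\|^4$.
\end{assum}

Assumption \ref{as.mom} implies $\|H\|\le K^2N$. Together with Assumption \ref{as.dep}, this gives
\begin{equation}\label{eq.range}
N\beta^2/K^2\le 2I_t\le K^2N\beta^2 .
\end{equation}

\subsection{Sufficient Conditions for Successful Change Detection}

\begin{them}\label{thm.upper}
For $0<\varepsilon\le1/2$ there are constants $C_0=C_0(K)$ and $C_1=C_1(K,\varepsilon)$ with the following property. Suppose that Assumptions \ref{as.model}--\ref{as.mom} hold, that $0<\delta\le1/3$, and that
\begin{gather}
\sum_{t\in S^c}\exp\Big\{-\big((1-\varepsilon)\sqrt{I_t}-\sqrt{\log(d/\delta)}\big)_+^2\Big\}\le\delta,\label{eq.main}\\
N\ge C_1B^4d^2\log(C_1M/\delta),\qquad N\beta^2\ge C_0\log(C_1d/\delta).\label{eq.side}
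\end{gather}
Then $\hat S=S$ with probability at least $1-3\delta$.
\end{them}

The Fisher information in \cite{liu17} estimates the covariance of $f$ under $P$. The sub-Gaussian assumption there gives $\E_Qr^2\le21$, and hence $\KL(P\|Q)\le\log21$. The next corollary is stated in these terms.

\begin{corol}\label{cor.kl}
Suppose that Assumption \ref{as.model} holds, that $\KL(P\|Q)\le R$, and that for some $K_0\ge\max(2,b)$ and all $v$,
\begin{equation}\label{eq.P}
\Var_P(v^\top f)\ge\frac{\|v\|^2}{K_0^2},\qquad
\E_P(v^\top(f-\E_Pf))^4\le K_0^4\|v\|^4,\qquad
P(\X^c)\le\frac1{128K_0^8}.
\end{equation}
Apply the estimator to $\min(n_p,n_q)$ observations from each dataset. There is $C=C(K_0,R)$ such that $\hat S=S$ with probability at least $1-3\delta$ whenever
\[
\min(n_p,n_q)\ge C(B^4d^2+\beta^{-2})\log(m/\delta).
\]
\end{corol}

\subsection{Necessary Conditions}

The converse is asymptotic and local to the given pair $(P,Q)$. All quantities other than $K$ and $B$ may depend on $m$.

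\begin{assum}[Asymptotic Regime]\label{as.regime}
The features satisfy $\|f_t\|\le B$ everywhere. As $m\to\infty$, we have $d\beta\to0$ and $2|S|+1/c_*\le d\le M^{c_*}$, where $c_*=c_*(K)>0$ is a sufficiently small constant.
\end{assum}

Here $\beta$ is only a lower bound, so the changes in $\theta^*$ need not be small. Let $\mathcal P$ be the class of pairs $(P',Q')$ that satisfy Assumption \ref{as.model} with the same $d$ and $\beta$, whose changed edges include $S$, and for which $|\log(p'/p)|$ and $|\log(q'/q)|$ are at most $Bd\beta$. An estimator for $\mathcal P$ is allowed to know $P$ and $Q$.

\begin{them}\label{thm.lower}
Suppose that Assumptions \ref{as.model}--\ref{as.regime} hold and that $\Psi(1+\varepsilon)\ge1$ for a fixed $\varepsilon\in(0,1]$. Then, for every estimator, the infimum over $\mathcal P$ of the probability of recovering the changed edges tends to $0$. If $P=Q$ is a pairwise MN, this remains true when $\mathcal P$ is restricted to pairs of pairwise MNs.
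\end{them}

\begin{corol}[Exact Threshold]\label{cor.exact}
Suppose that Assumptions \ref{as.model}--\ref{as.regime} hold for real numbers $n_p,n_q$ at which $\Psi(1)=1$, and fix $\varepsilon\in(0,1/2]$.
\begin{itemize}
\item With $\lceil(1+\varepsilon)n_p\rceil$ and $\lceil(1+\varepsilon)n_q\rceil$ samples, the estimator of Section \ref{sec.method} succeeds with probability tending to $1$, uniformly over $\mathcal P$.
\item With $\lfloor(1-\varepsilon)n_p\rfloor$ and $\lfloor(1-\varepsilon)n_q\rfloor$ samples, the worst-case success probability over $\mathcal P$ of every estimator tends to $0$.
\end{itemize}
\end{corol}

\subsection{Discussions}

First, moderate correlation has no cost. Let $b=1$, and suppose that $H/N$ has unit diagonal and smallest eigenvalue at least $1/2$. Every pattern with two or more edges then has $v^\top Hv\ge N\beta^2$. Hence $I_t=N\beta^2/2$, and $\Psi(1)=1$ is asymptotically \eqref{eq.simple}. Stronger correlation matters when several changes can nearly cancel. If the features form uncorrelated pairs with correlation $\varrho$ inside each pair, and $S=\emptyset$, then $2I_t=N\beta^2\min\{1,2(1-|\varrho|)\}$. For $\varrho\neq0$ this exceeds $N\beta^2(1-\varrho^2)$, the squared signal-to-noise ratio of one de-biased coordinate. The cleaning step recovers this difference.

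Second, the threshold is symmetric in $P$ and $Q$. Near $P=Q$, the left side of \eqref{eq.simple} is $n_pn_q/(n_p+n_q)$. The number of changes enters only through $\sqrt{\log d}$.

Finally, large changes are covered. Let $P$ and $Q$ be Ising models with couplings $J$ and $-J$ on one edge and no other interactions. Take the features $x_u$ and $x_ux_v$, and $n_p=n_q=n$. Then $\omega/N$ is uniform, so $K$ is an absolute constant, and $N=n/(2\cosh^2J)$. The threshold for finding further changes of size $\beta$ is
\[
n\sim4\cosh^2(J)\big(\sqrt{\log M}+\sqrt{\log d}\big)^2/\beta^2,
\]
however fast $J$ grows. Since $\E_Qr^2=\cosh(3J)/\cosh J$, the sub-Gaussian assumption of \cite{liu17} fails for large $J$.

\section{Proof of Support Consistency}\label{sec.proof}

\subsection{Proof of the Main Theorem}

At the threshold, screening leaves polynomially many false edges in $V$. However, only $O(d^4)$ edges are linked to $S\cup T$, and with high probability no false edge among these survives. Every component of $V$ is then entirely true or entirely false, and it can be tested with no variance inflation from the other edges.

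In this section $C$ denotes a constant that depends on $K$ and $a$ but not on $C_1$. We choose $k_0,C_0,C_\lambda$ first, then $a$, and $C_1$ last.

By \eqref{eq.range} and \eqref{eq.main}, $(M/2)e^{-K^2N\beta^2/2}\le\delta$. Together with $N\beta^2\ge\log C_1$, this gives $L\le2K^2N\beta^2$. Put $\tau=a^{-2}\sqrt{dL/N}$. The last inequality and \eqref{eq.side} imply
\begin{equation}\label{eq.small}
\eta\sqrt d\,\tau\le a^2\beta,\qquad 2B\sqrt d\,\tau\le a,\qquad B\tau^2\le a\beta .
\end{equation}

The batches exhaust a dataset with probability at most $2e^{-a^2N/3}\le\delta/10$. At this cost in probability, we may treat the two samples as independent Poisson processes on $\X$ with intensities $a\Lambda$ and $(1-2a)\Lambda$. Given the locations, the labels are independent Bernoulli variables with means $\sigma(z^*(x))$.

Write $\Delta=\theta^*-\tilde\theta$ and $e=z^*-\tilde z$. The first lemma controls the pilot fit.

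\begin{lem}\label{lem.pilot}
With probability at least $1-\delta/10$,
\[
\|\Delta\|_1\le\sqrt d\,\tau,\qquad \sup_\X|e|\le2B\sqrt d\,\tau,\qquad \int e^4d\omega\le N\tau^4,\qquad |T|\le Cd^2 .
\]
\end{lem}

Fix such a pilot sample. Let $d\tilde\omega=(1-2a)\mathbf 1_\X\sigma'(\tilde z)\,d\Lambda$, and define $\tilde f,\tilde H$ from $\tilde\omega$ as $\bar f,H$ were defined from $\omega$. Since $\log\sigma'$ is $1$-Lipschitz, $(1-3a)\omega\le\tilde\omega\le\omega$. Since $v^\top Hv=\min_u\int(v^\top f-u)^2d\omega$, it follows that $(1-3a)H\preceq\tilde H\preceq H$. The second lemma concerns the locations of the main sample.

\begin{lem}\label{lem.design}
With probability at least $1-\delta/10$, the following hold.
\begin{itemize}
\item[(a)] $N/2\le\hat N\le2N$, $\ \max_{s,t}\|\hat H_{st}-\tilde H_{st}\|\le\eta N/4$, and $\sum_iw_ie(x_i)^4\le3N\tau^4$.
\item[(b)] $(1-4a)H_{AA}\preceq\hat H_{AA}\preceq(1+a)H_{AA}$ whenever $|A|\le d$.
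\item[(c)] Every edge has at most $Cd^2$ links and at most $C$ strong links.
\item[(d)] The system \eqref{eq.weights} is feasible for every $j$.
\end{itemize}
\end{lem}

Fix such locations too. The remaining randomness lies in the independent centred variables $\xi_i=y_i-\sigma(z^*(x_i))$, which satisfy $|\xi_i|\le1$ and $\Var\,\xi_i\le e^aw_i$. For fixed numbers $c_i$, Bernstein's inequality gives
\begin{equation}\label{eq.bern}
\PP\Big(\sum_ic_i\xi_i>(1+2a)s\sqrt{2x}\Big)\le e^{-x}
\quad\text{if}\quad \sum_iw_ic_i^2\le s^2\ \text{ and }\ \sqrt x\max_i|c_i|\le as .
\end{equation}
Let $W=\sum_i\xi_iF_i$. Let $\Gamma$ consist of $S\cup T$ and all edges linked to this set, so that $|\Gamma|\le Cd^4$.

\begin{lem}\label{lem.screen}
With probability at least $1-\delta/10$, we have $V\cap\Gamma=S$ and $\max_{t\in S}\|W_t\|\le N\beta/(4K^2)$.
\end{lem}

Call a set $D$ \emph{isolated} if $|D|\le d$, $D\cap T=\emptyset$, and no link joins $D$ to $(S\cup T)\setminus D$.

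\begin{lem}\label{lem.linear}
If $D$ is isolated and $t\in D$, then $\|Z_t-W_t-\hat H_{tD}\theta_D^*\|\le C_KaN\beta$.
\end{lem}

The four lemmas are proved in the Appendix. On the event of Lemma \ref{lem.screen}, the components of $V$ are the components of $S$ together with some components disjoint from $\Gamma$. We show that the former are kept and the latter are not.

\paragraph{True components.} Let $D$ be a component of $S$ that is not kept by rule (i). Then $D$ is isolated. If $|D|>k_0$, Lemmas \ref{lem.design}(b), \ref{lem.screen} and \ref{lem.linear} give
\[
\|Z_D\|\ge\Big(\frac{1-4a}{K^2}-\frac1{4K^2}-C_Ka\Big)N\beta\sqrt{|D|}\ge\frac{N\beta\sqrt{|D|}}{4K^2},
\]
so rule (ii) keeps $D$.

If $|D|\le k_0$, let $A$ be the component of $D$ under strong links that contains an edge with the largest $\|\theta^*_t\|$. Then $\|\hat H_{A,D\setminus A}\theta^*_{D\setminus A}\|\le2k_0^2aN\|\theta^*_A\|$. By Lemma \ref{lem.linear},
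\[
\|Z_A-W_A-\hat H_{AA}\theta_A^*\|\le C_KaN\|\theta_A^*\|.
\]
Put $s=\|\hat H_{AA}^{1/2}\theta_A^*\|$. We have $s\ge\alpha_A$ and $s^2\ge N\|\theta_A^*\|^2/(2K^2)\ge\ell$. Apply \eqref{eq.bern} with $c_i=-\theta_A^{*\top}F_{i,A}$ and $x=\ell$. This is allowed because $|c_i|\le C_KBs/\sqrt N$. Except with probability $\delta/d$,
\[
\chi_A\ge\theta_A^{*\top}Z_A/s\ge(1-C_Ka)s-(1+2a)\sqrt{2\ell}\ge(1-\varepsilon/2)\alpha_A-\sqrt{2\ell},
\]
so rule (iii) keeps $D$. The sets $D$ and $A$ do not depend on the main labels, and there are at most $d$ such pairs. The total failure probability in this step is at most $\delta$.

\paragraph{Large false components.} A set of at most $d$ edges that is disjoint from $\Gamma$ is isolated, and it never satisfies rule (i). If such a set $D$ has size $k>k_0$ and satisfies rule (ii), Lemma \ref{lem.linear} gives $\|W_D\|\ge N\beta\sqrt k/(32K^2)$.

Apply \eqref{eq.bern} to the directions in a $\frac12$-net of the unit sphere of $\mathbb R^{bk}$, with $s^2=2K^2N$ and
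\[
x=k\big(5\log(C_1d/\delta)+L/k_0\big).
\]
Here $\sqrt x\max_i|c_i|\le5Bd\sqrt L\le as$. Except with probability $5^{bk}e^{-x}$, we obtain $\|W_D\|\le8K\sqrt{Nx}$. This is less than $N\beta\sqrt k/(32K^2)$ once $C_0$ and $k_0$ are large in terms of $K$, because of \eqref{eq.side} and $L\le2K^2N\beta^2$.

A connected set of size $k$ is traced by a walk of length less than $2k$, so there are at most $M(Cd^2)^{2k}$ such sets. Since $Me^{-kL/k_0}\le1$, the probability that any of them passes is at most
\[
\sum_{k>k_0}\Big(Cd^4\big(\delta/(C_1d)\big)^5\Big)^k\le\delta/10 .
\]

\paragraph{Small false components.} Let $A$ be disjoint from $\Gamma$, connected under strong links, and of size at most $\min(k_0,d)$. Let $t\in A$. By Lemma \ref{lem.design}(b), $\alpha_A\ge(1-4a)\sqrt{2I_t}$. By Lemma \ref{lem.linear}, $\chi_A\le\|\hat H_{AA}^{-1/2}W_A\|+C_Ka\,\alpha_A$. Hence, for small $a$, the inequality in rule (iii) implies
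\[
\|\hat H_{AA}^{-1/2}W_A\|>(1+4a)\sqrt{2x_t},\qquad x_t=\big((1-2\varepsilon/3)\sqrt{I_t}-\sqrt\ell\big)^2 .
\]
Here $(1-\varepsilon)\sqrt{I_t}>\sqrt\ell$, because every term in \eqref{eq.main} is less than one.

Apply \eqref{eq.bern} with $s=1$ and $x=\min(x_t,3L)$ to the directions in an $a$-net of the unit sphere. The displayed event has probability at most $C(e^{-x_t}+e^{-3L})$. Each $t$ belongs to at most $C$ such sets $A$, and
\[
x_t\ge\big((1-\varepsilon)\sqrt{I_t}-\sqrt\ell\big)^2+\varepsilon^2I_t/9 .
\]
By \eqref{eq.range} and \eqref{eq.side}, $Ce^{-\varepsilon^2I_t/9}\le1$ when $C_1$ is large. Summing over $t$ and using \eqref{eq.main}, the probability that any such $A$ passes is at most $\delta+\delta/10$.

The failure probabilities add up to less than $3\delta$. This proves Theorem \ref{thm.upper}.\qed

\subsection{Sample Complexity}

\paragraph{Proof of Corollary \ref{cor.kl}.} Let $n=\min(n_p,n_q)$. By Proposition \ref{prop.transfer} below, Assumptions \ref{as.dep} and \ref{as.mom} hold with some $K=K(K_0,R)$, and $n\in[N,KN]$. Take $N_0=n$ and $\varepsilon=1/2$. By \eqref{eq.range}, conditions \eqref{eq.main} and \eqref{eq.side} hold when $C$ is large.\qed

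\paragraph{Proof of Corollary \ref{cor.exact}.} Since $\Psi(1)=1$, every $I_t$ exceeds $\log d$, and
\[
\min_t\sqrt{I_t}\le\sqrt{\log|S^c|}+\sqrt{\log d}\le\max_t\sqrt{I_t}.
\]
By \eqref{eq.range}, $N\beta^2$ and all the $I_t$ lie between $c_K\log M$ and $C_K\log M$. In particular $N/(d^2\log M)\to\infty$. Rounding the sample sizes, or passing to another pair in $\mathcal P$, changes the overlap density by a uniform factor $1+o(1)$. So Assumptions \ref{as.dep} and \ref{as.mom} remain true with $2K$.

For the first claim, apply Theorem \ref{thm.upper} with $2K$, accuracy $\varepsilon/8$, $\delta=1/\log M$ and $N_0=2N$. Condition \eqref{eq.side} holds for large $m$ if $c_*$ is small. For each pair in $\mathcal P$, the information of an unchanged edge $t$ is at least $(1+\varepsilon-o(1))I_t$. Also $\sqrt\ell=\sqrt{\log d}+o(\sqrt{I_t})$. The sum in \eqref{eq.main} is therefore at most $\Psi(1)\max_te^{-\varepsilon^2I_t/36}\le\delta$.

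For the second claim, each $I_t$ is multiplied by at most $1-\varepsilon$. Since $(1+\varepsilon/2)\sqrt{1-\varepsilon}\le1$, Theorem \ref{thm.lower} applies with $\varepsilon/2$.\qed

\section{Analysis of Assumptions}\label{sec.assum}

We first show that regularity under $P$ passes to the overlap when the divergence is bounded.

\begin{prop}\label{prop.transfer}
Under the hypotheses of Corollary \ref{cor.kl} with $n_p=n_q=n$, there is $K=K(K_0,R)$ such that Assumptions \ref{as.dep} and \ref{as.mom} hold, $N\ge n/K$, and $\|\theta^*\|\le K$.
\end{prop}

Thus $|S|\beta^2\le K^2$ in this setting. For $d=|S|$ and bounded $B$, Corollary \ref{cor.kl} therefore never asks for more, in order, than the $d\beta^{-2}\log m$ samples that follow from \cite{fb}.

Condition \eqref{eq.P} allows dense networks. It holds for a centred Gaussian MN whose covariance has eigenvalues bounded above and below, with $f_{(u,v)}=x_ux_v$ and $B=C\log m$. This follows from the variance formula for Gaussian quadratic forms, hypercontractivity, and a union bound. It also holds for Ising models at high temperature.

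\begin{prop}\label{prop.ising}
Let $p(x)\propto\exp(x^\top Jx/2)$ on $\{-1,1\}^m$, where $J$ is symmetric with zero diagonal and $\max_u\sum_v|J_{uv}|\le1-\varrho$ for some $\varrho>0$. Take $f_{(u,u)}=x_u$ and $f_{(u,v)}=x_ux_v$ for $u\ne v$. Then \eqref{eq.P} holds with $B=1$ and $K_0=K_0(\varrho)$.
\end{prop}

Corollary \ref{cor.exact} therefore gives the exact threshold around every such Ising model, and the hard instances are themselves Ising models.

Finally, the condition $d\beta\to0$ excludes little of the range covered by \cite{liu17}.

\begin{prop}\label{prop.old}
Let $d=|S|$ and $\|f_t\|\le B$ everywhere, and let Assumption \ref{as.model} and \eqref{eq.P} hold. Suppose that, whenever $\|\theta-\theta^*\|\le\|\theta^*\|$,
\[
\E_Qe^{s(r(x;\theta)-1)}\le e^{10s^2}\ \text{ for all real }s,\qquad
\big\|\nabla^2_\theta\log\E_Qe^{\theta^\top f}\big\|\le K_0^2 .
\]
Then $d\beta\le C\log(2d)$, where $C=C(K_0,B)$.
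\end{prop}

The two displayed conditions are Assumption 5 of \cite{liu17} and the population form of the Hessian bound in their Assumption 3.

\section{Discussion}\label{sec.disc}

Our results concern the estimator of Section \ref{sec.method}, and we do not claim that KLIEP attains the threshold. Our hypotheses and those of \cite{liu17} are not nested. We drop incoherence and the tail condition on the ratio. In exchange, we bound fourth moments, and we bound the smallest eigenvalue of the whole information matrix rather than that of its block on $S$.

Three questions remain open. The requirement $N\gtrsim d^2\log m$ in \eqref{eq.side} is of lower order under Assumption \ref{as.regime}, but we do not know the exact threshold when $d\beta$ does not tend to zero. When $d$ exceeds a small power of $m$, confusion between neighbouring patterns may change the constant. Finally, for $P\ne Q$ the converse uses alternatives that obey \eqref{eq.model} but need not be pairwise. A method that exploits the form of the individual networks could need fewer samples in that case.

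\appendix
\section{Proofs}

We use Bernstein's inequality for a Poisson process with finite intensity $\nu$. For a bounded function $h$, with probability at least $1-2e^{-3L}$,
\begin{equation}\label{eq.pois}
\Big|\sum_ih(x_i)-\int h\,d\nu\Big|\le\Big(6L\int h^2d\nu\Big)^{1/2}+L\sup|h| .
\end{equation}
The same bound applies to the labelled process. For $h\ge0$ it implies $\sum_ih(x_i)\le2\int h\,d\nu+3L\sup h$. In each of Lemmas \ref{lem.pilot} and \ref{lem.design} we apply it to at most $C_KM^2$ functions, so the total failure probability is at most $\delta/10$.

\subsection{Proof of Lemma \ref{lem.pilot}}

The argument is the usual one for the lasso in generalized linear models; see \cite{vdg}. Since the intercept is not penalized, we may use the features $\phi=(1,f-\bar f)$, with the intercept as an additional group indexed by $0$. Each group of $\phi$ has norm at most $2B$, and $\int\phi\phi^\top d\omega=\mathrm{diag}(N,H)$.

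At the true parameter, each coordinate of the gradient of the loss has mean zero and variance at most $K^2N$. By \eqref{eq.pois}, each group of the gradient has norm at most $C_K\sqrt{NL}$, which is at most $\lambda/2$ for large $C_\lambda$. By \eqref{eq.pois} again, each block of the Hessian $G$ at the true parameter is within $C_KB^2\sqrt{NL}\le C_KN/(d\sqrt{C_1})$ of the corresponding block of $a\,\mathrm{diag}(N,H)$.

Let $u$ be a displacement from the true parameter that does not increase the penalized objective. Let $\mathcal B(u)\ge0$ be the remainder in the first-order expansion of the loss. Then
\[
\mathcal B(u)+\tfrac\lambda2\|u_{S^c}\|_1\le\tfrac{3\lambda}2\|u_{S\cup\{0\}}\|_1\le\tfrac{3\lambda}2\sqrt{2d}\,\|u\| .
\]
Hence $\|u\|_1\le4\sqrt{2d}\,\|u\|$, and therefore $u^\top Gu\ge aN\|u\|^2/(2K^2)$.

Suppose that $\|u\|_1\le1/(2B)$. Then $|u^\top\phi|\le1$ on $\X$. As $\log\sigma'$ is $1$-Lipschitz, $\mathcal B(u)\ge u^\top Gu/6$. It follows that
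\[
\|u\|\le\frac{C_K\lambda\sqrt d}{aN}\le C_Ka\tau,\qquad \|u\|_1\le\sqrt d\,\tau<\frac1{2B}.
\]
The set of admissible displacements is convex and contains $0$. It therefore contains no point with $\|u\|_1\ge1/(2B)$. So a minimizer exists, and every minimizer satisfies these bounds.

Since $e=-u^\top\phi$, the first two claims follow. Assumption \ref{as.mom} gives $\int e^4d\omega\le C_KN\|u\|^4\le N\tau^4$. Finally, \eqref{eq.small} gives $|T|\le d+\|\Delta\|_1/(\eta\beta)\le d+\eta^{-2}$.\qed

\subsection{Proof of Lemma \ref{lem.design}}

For any function $h$, the sum $\sum_iw_ih(x_i)$ has mean $\int h\,d\tilde\omega$ and variance at most $\int h^2d\tilde\omega$.

\emph{(a)} The bound on $\hat N$ follows from \eqref{eq.pois}. Let $\hat f=\hat N^{-1}\sum_iw_if(x_i)$. By \eqref{eq.pois}, $\max_t\|\hat f_t-\tilde f_t\|\le C_KB\sqrt{L/N}\le1$. Moreover,
\[
\hat H=\sum_iw_i(f(x_i)-\tilde f)(f(x_i)-\tilde f)^\top-\hat N(\hat f-\tilde f)(\hat f-\tilde f)^\top .
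\]
So every block of $\hat H-\tilde H$ has norm at most $C_KB^2\sqrt{NL}\le\eta N/4$. Lemma \ref{lem.pilot} gives $\sum_iw_ie(x_i)^4\le2N\tau^4+48B^4d^2L\tau^4\le3N\tau^4$.

\emph{(b)} By (a), $\|\hat H_{AA}-\tilde H_{AA}\|\le d\eta N/4\le aN/K^2$. Combine this with Assumption \ref{as.dep} and $(1-3a)H\preceq\tilde H\preceq H$.

\emph{(c)} A link implies $\|\tilde H_{st}\|>\eta N/4$, and a strong link implies $\|\tilde H_{st}\|>aN/4$. On the other hand, $\sum_s\|\tilde H_{st}\|^2\le b\|\tilde H\|^2\le K^5N^2$.

\emph{(d)} The function $g^\circ=\mathbf e_j^\top\tilde H^{-1}(f-\tilde f)$ satisfies
\[
\int g^\circ d\tilde\omega=0,\qquad \int g^\circ(f-\tilde f)\,d\tilde\omega=\mathbf e_j,\qquad \int(g^\circ)^2d\tilde\omega\le 2K^2/N .
\]
Let $g$ be $g^\circ$ clipped to $[-\gamma,\gamma]$, where $\gamma=16BK^2/(\eta N)$, and put $g_i=g(x_i)$. Since $|g-g^\circ|\le(g^\circ)^2/\gamma$, clipping changes each coordinate of the first two integrals by at most $\eta/4$. By \eqref{eq.pois}, replacing these integrals by weighted sums changes each coordinate by at most
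\[
C_KB\sqrt{L/N}+2B\gamma L\le\eta/4 .
\]
Replacing $\tilde f$ by $\hat f$ changes each coordinate of the second sum by at most $|\sum_iw_ig_i|\le\eta/2$. This proves the first two constraints in \eqref{eq.weights}. The other two follow from $\sum_iw_ig_i^2\le4K^2/N+3L\gamma^2\le5K^2/N$ and $\hat N\le2N$.\qed

\subsection{Proofs of Lemmas \ref{lem.screen} and \ref{lem.linear}}

Write $e(x_i)=\bar e+\Delta^\top F_i$, where $\bar e=\hat N^{-1}\sum_iw_ie(x_i)$. Since $|\sigma''|\le\sigma'$ and $|e|\le a$, Taylor's theorem gives
\begin{equation}\label{eq.taylor}
y_i-\sigma(\tilde z(x_i))=w_i(\bar e+\Delta^\top F_i)+\rho_i+\xi_i,\qquad |\rho_i|\le w_ie(x_i)^2 .
\end{equation}
By Lemma \ref{lem.design}(a) and H\"older's inequality, $|\bar e|\le2\tau$ and $\sum_i|\rho_i|\le3N\tau^2$.

\begin{proof}[Proof of Lemma \ref{lem.screen}]
By \eqref{eq.weights}, \eqref{eq.taylor}, the Cauchy--Schwarz inequality and \eqref{eq.small},
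\[
\Big|\hat\theta_j-\theta_j^*-\sum_ig_i\xi_i\Big|
\le\eta\big(|\bar e|+\sqrt b\,\|\Delta\|_1\big)+\Big(\frac{20K^2}N\cdot3N\tau^4\Big)^{1/2}\le C_Ka\beta .
\]
Take $x=5\log(C_1d/\delta)\le5L$. Apply \eqref{eq.bern} to $\pm g_i$ with $s^2=20K^2/N$, for every coordinate of every edge in $\Gamma$. This is allowed because $\sqrt x\max_i|g_i|\le CBd\sqrt L/N\le as$. Apply it also to both signs of every coordinate of $W_S$, with $s^2=2K^2N$. Except with probability $Cd^4e^{-x}\le\delta/10$,
\[
\max_{t\in\Gamma}\|\hat\theta_t-\theta_t^*\|\le C_Ka\beta+13K\sqrt{bx/N},\qquad
\max_{t\in S}\|W_t\|\le4K\sqrt{bNx}.
\]
We have $x\le5N\beta^2/C_0$. For large $C_0$ and small $a$, the first bound is less than $\beta/2$ and the second is at most $N\beta/(4K^2)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.linear}]
Since $\sum_iw_iF_i=0$, equation \eqref{eq.taylor} gives $Z=\hat H\Delta+\sum_i\rho_iF_i+W$. Each group of the middle term has norm at most $6BN\tau^2\le6aN\beta$. Split $\sum_s\hat H_{ts}\Delta_s$ into three parts.
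\begin{itemize}
\item The edges of $D$ contribute $\hat H_{tD}\theta^*_D-\hat H_{tD}\tilde\theta_D$. The second term has norm at most $2K^2N\sqrt d\,\eta\beta$, because $D\cap T=\emptyset$.
\item The edges of $(S\cup T)\setminus D$ are not linked to $t$. They contribute at most $\eta\hat N\|\Delta\|_1\le2a^2N\beta$ in norm.
\item Every other edge has $\|\Delta_s\|\le\eta\beta$. This part of $\Delta$ has Euclidean norm at most $(\eta\beta\|\Delta\|_1)^{1/2}\le a\beta$. It contributes at most $\|\tilde H\|a\beta+\eta N\|\Delta\|_1/4$ in norm.
\end{itemize}
Each error term is at most $C_KaN\beta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}

Constants in this proof depend on $K$ and $B$, and all $o(\cdot)$ terms are uniform over the indices involved.

\paragraph{Step 1: normalization.} Doubling both sample sizes doubles every $I_t$, leaves $\omega/N$ and $\mathcal P$ unchanged, and can only help an estimator. We may therefore assume that
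\[
\Psi(1+\varepsilon)\ge1>\Psi\big(\sqrt2(1+\varepsilon)\big).
\]
These inequalities give $\min_tI_t\le4\log M$ and $\max_tI_t\ge\frac18\log(M/2)$. By \eqref{eq.range}, $N\beta^2$ and all the $I_t$ lie between $c_K\log M$ and $C_K\log M$. In particular, $I_t\ge9\log d$ if $c_*$ is small.

\paragraph{Step 2: nearly orthogonal patterns.} Let $v^t$ attain the minimum that defines $I_t$. By Assumption \ref{as.dep} and \eqref{eq.range}, $\|v^t\|^2\le K^4\beta^2$. So $v^t$ involves at most $K^4$ edges, and $\|v^t\|_1\le K^4\beta$.

Join two edges $s,s'$ when $\|H_{ss'}\|>N/\log M$. This graph has degree at most $K^5\log^2M$. For large $m$, the support of $v^t$ is connected in it. Otherwise we could write $v^t=v'+v''$ as a sum of two patterns with disjoint, non-adjacent supports and $v'_t\ne0$. Then
\[
v^{t\top}Hv^t\ge v'^\top Hv'+N\beta^2\big(K^{-2}-2K^8/\log M\big)>v'^\top Hv',
\]
which contradicts minimality.

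Group the edges of $S^c$ by the integer part of $I_t$. There are $O(\log M)$ groups, so one of them contributes at least $c/\log M$ to $\Psi(1+\varepsilon)$. Let $I$ be the smallest value of $I_t$ in this group. Choose from the group a maximal subset $\mathcal T$ whose elements are at mutual distance greater than $2K^4$. This loses a factor $(\log M)^{O(1)}$ in cardinality. The patterns $v^t$, $t\in\mathcal T$, have disjoint supports, and
\begin{equation}\label{eq.family}
v^{s\top}Hv^t=2I\,\mathbf 1_{s=t}+o(I),\qquad
\log|\mathcal T|\ge\big((1+\varepsilon)\sqrt I-\sqrt{\log d}\big)^2-o(I).
\end{equation}
Put $k=\lfloor d/(2K^4)\rfloor\ge1$ and $x_0=I-2\sqrt{I\log d}$. Since $I\ge9\log d$, we have $x_0>0$. For large $m$, \eqref{eq.family} also gives
\begin{equation}\label{eq.count}
\log(|\mathcal T|/k)\ge x_0+\varepsilon I .
\end{equation}

\paragraph{Step 3: the alternatives.} For $U\subset\mathcal T$ with $|U|\le k$, let $v^U=\sum_{t\in U}v^t$ and $z_U=z^*+v^{U\top}f+c_U$. The constant $c_U$ is determined by $\int\sigma(z_U)\,d\Lambda=n_p$. Define
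\[
dP_U=\sigma(z_U)\,d\Lambda/n_p,\qquad dQ_U=\sigma(-z_U)\,d\Lambda/n_q .
\]
This pair obeys \eqref{eq.model} with parameter $\theta^*+v^U$. Its support $S_U$ has at most $d$ elements and determines $U$. By monotonicity, $|c_U|\le B\|v^U\|_1$, so $|z_U-z^*|\le Bd\beta$. Since $\log\sigma$ is $1$-Lipschitz, $(P_U,Q_U)\in\mathcal P$. Its overlap measure satisfies $\omega_U=(1+o(1))\omega$. Let $\PP_U$ be the joint law of the two datasets.

Fix $U$ with $|U|=k$. For $t\in U$, write
\[
X_t=\log\frac{d\PP_U}{d\PP_{U\setminus\{t\}}}=\sum_iX_{t,i},
\]
where the sum runs over the $n_p+n_q$ independent observations. We claim that, under $\PP_U$,
\begin{equation}\label{eq.moments}
\E X_t=I+o(I),\qquad \mathrm{Cov}(X_s,X_t)=2I\,\mathbf 1_{s=t}+o(I),\qquad
\sum_i\E\max_{t\in U}|X_{t,i}|^j=O(N\beta^j)
\end{equation}
for $j=2,3$.

To see this, let $h_t=z_U-z_{U\setminus\{t\}}$. It equals $v^{t\top}f$ plus a constant, and monotonicity gives $|h_t|\le2BK^4\beta$. An observation at $x$ with label $y$ contributes
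\[
\big(y-\sigma(z_U(x))\big)h_t(x)+\tfrac12\sigma'(z_U(x))\,h_t(x)^2\,(1+O(\beta))
\]
to $X_t$, where the second term does not depend on $y$. For any function of $(x,y)$, the sum of its expectations over all observations is its integral with $x$ distributed as $\Lambda$ and $y\mid x$ Bernoulli with mean $\sigma(z_U(x))$. This proves the last part of \eqref{eq.moments}. It also gives
\[
\E X_t=\tfrac12(1+O(\beta))\int h_t^2\,d\omega_U,\qquad
\sum_i\E X_{s,i}X_{t,i}=\int h_sh_t\,d\omega_U+O(N\beta^4).
\]
Expanding $\int(\sigma(z_U)-\sigma(z_U-h_t))\,d\Lambda=0$ shows that $\int h_t\,d\omega_U=O(N\beta^2)$. Hence $\int h_sh_t\,d\omega_U=v^{s\top}Hv^t+o(I)$. Finally, the means $\E X_{t,i}$ are nonnegative and constant within each dataset. So $\sum_i(\E X_{t,i})^2=O(I^2/N)=o(I)$. Together with \eqref{eq.family}, this proves \eqref{eq.moments}.

If $P=Q$, we may instead put $\kappa=n_p/(n_p+n_q)$ and take
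\[
p_U\propto p\,\exp\big((1-\kappa)v^{U\top}f\big),\qquad q_U\propto p\,\exp\big(-\kappa\,v^{U\top}f\big).
\]
This pair lies in $\mathcal P$, and both networks are pairwise if $P$ is. Now $X_{t,i}$ is a constant plus $(1-\kappa)v^{t\top}f$ in the first dataset, and a constant minus $\kappa v^{t\top}f$ in the second. Its size is $O((1-\kappa)\beta)$ or $O(\kappa\beta)$, respectively. Its mean is $\frac12(1+O(\beta))$ times its variance, by a second-order expansion of the log-partition function. Since $n_p(1-\kappa)^2+n_q\kappa^2=N$ and $\omega=NP$, \eqref{eq.moments} holds again.

\paragraph{Step 4: some true pattern has a small likelihood ratio.} Let $(G_t)_{t\in U}$ be a centred Gaussian vector with the covariance of $(X_t)_{t\in U}$. The expected maximum of $k$ independent standard normals is at least $\sqrt{2\log k}-O(1)$. By \eqref{eq.moments} and the Sudakov--Fernique inequality,
\[
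\E\max_tG_t\ge2\sqrt{I\log d}-o(I).
\]
We transfer this bound to $(X_t)$ by smoothing the maximum, as in \cite{cck}. For $\zeta>0$, the function $\zeta\log\sum_te^{x_t/\zeta}$ is within $\zeta\log k$ of $\max_tx_t$. The absolute values of its third partial derivatives sum to at most $6/\zeta^2$.

Replace the centred summands one at a time by Gaussian vectors with the same covariance. The third moment of the sup-norm of such a Gaussian vector is at most $C\log^{3/2}(2k)\,\E\max_t|X_{t,i}|^3$. Taylor's theorem and \eqref{eq.moments} give
\[
\Big|\E\max_t(\E X_t-X_t)-\E\max_tG_t\Big|\le\zeta\log k+C\zeta^{-2}N\beta^3\log^{3/2}(2k).
\]
For $\zeta=(d\beta)^{1/3}$ the right side is $o(I)$. Therefore $\E\min_tX_t\le x_0+o(I)$. The Efron--Stein inequality and \eqref{eq.moments} give $\Var(\min_tX_t)=O(I)$. With $x_1=x_0+\varepsilon I/2$, we conclude that
\[
\PP_U\Big(\min_{t\in U}X_t\le x_1\Big)\to1 .
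\]

\paragraph{Step 5: change of measure.} We finish in the manner of Wolfowitz's strong converse \cite{wol}. For any estimator $\hat S$ and any $t\in U$,
\[
\PP_U(\hat S=S_U,\ X_t\le x_1)\le e^{x_1}\,\PP_{U\setminus\{t\}}(\hat S=S_U).
\]
For a fixed set $U'$ of size $k-1$, the events $\{\hat S=S_{U'\cup\{t\}}\}$, $t\notin U'$, are disjoint. Sum over $t\in U$ and average over all $U$ of size $k$. The average success probability is at most
\[
o(1)+e^{x_1}\binom{|\mathcal T|}{k-1}\Big/\binom{|\mathcal T|}{k}
=o(1)+\frac{k\,e^{x_1}}{|\mathcal T|-k+1}.
\]
This tends to zero by \eqref{eq.count}.\qed

\subsection{Proof of Proposition \ref{prop.transfer}}

Write $r=r(\cdot;\theta^*)$, so that $d\omega=n\mathbf 1_\X(1+r)^{-1}dP$. By \eqref{eq.P}, every function $Y=v^\top f-u$, with $u$ constant, satisfies $\|Y\|_{L^4(P)}\le2K_0^2\|Y\|_{L^2(P)}$. By the Cauchy--Schwarz inequality, an event of probability at most $1/(64K_0^8)$ carries at most half of $\E_PY^2$.

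We have $\E_P(\log r)_-=\E_Q\,r(\log r)_-\le1/2$, so $\E_P|\log r|\le R+1$. By Markov's inequality, the event $\X\cap\{\log r\le128K_0^8(R+1)\}$ has probability at least $1-1/(64K_0^8)$. On this event $d\omega/dP\ge cn$, where $c=c(K_0,R)>0$. Hence $N\ge cn/2$ and $v^\top Hv\ge cn\|v\|^2/(2K_0^2)$, which gives Assumption \ref{as.dep}. Also $\omega/N\le(2/c)P$, which gives Assumption \ref{as.mom}.

Finally, H\"older's inequality gives $\|Y\|_{L^2(P)}\le4K_0^4\,\E_P|Y|$. Taking $Y=\log r$ yields $\|\theta^*\|\le4K_0^5(R+1)$.\qed

\subsection{Proof of Proposition \ref{prop.ising}}

Constants depend on $\varrho$. Write $g=v^\top f=\sum_ua_ux_u+\frac12x^\top Ax$, where $A$ is symmetric with zero diagonal. Let $x^w$ be $x$ with spin $w$ flipped. We use two results from \cite{akps}, both valid under our condition on $J$.
\begin{itemize}
\item Since $\E x=0$, their Theorem 2.2 gives $P(|g-\E g|\ge s\|v\|)\le2e^{-c\min(s,s^2)}$. This proves the fourth-moment bound.
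\item Their Theorem 3.7, due to G\"otze, Sambale and Sinulis, implies the Poincar\'e inequality $\Var\,h\le C\sum_w\E(h(x)-h(x^w))^2$ for every function $h$.
\end{itemize}
For the variance bound, put
\[
g_u=a_u+(Ax)_u,\qquad \nu_u=x_u-\tanh((Jx)_u),\qquad h=\sum_u\nu_ug_u,\qquad G=\sum_u\E g_u^2 .
\]
Given the other spins, $\nu_u$ has mean zero and variance at least $c$. Hence $\mathrm{Cov}(g,h)=\sum_u\E\nu_u^2g_u^2\ge cG$. Moreover,
\[
h(x)-h(x^w)=\sum_u\big(\nu_u(x)-\nu_u(x^w)\big)g_u(x)+2x_w\sum_uA_{uw}\nu_u(x^w).
\]
We have $|\nu_u(x)-\nu_u(x^w)|\le2(\mathbf 1_{u=w}+|J_{uw}|)$, and the matrix of these bounds has spectral norm at most $4$. A flip changes $p$ by a factor of at most $e^2$. The Poincar\'e inequality therefore gives
\[
\Var\,h\le CG+C\sum_w\E\Big(\sum_uA_{uw}\nu_u\Big)^2 .
\]
For $A=0$ this shows that $\E(\sum_ua_u\nu_u)^2\le C\sum_ua_u^2$. By the Cauchy--Schwarz inequality, it follows that $\Var(\sum_ua_ux_u)\ge c\sum_ua_u^2$. Apply these two bounds to the rows of a general $A$. They give $G\ge c\|v\|^2$ and $\Var\,h\le CG$. Thus $\Var\,g\ge\mathrm{Cov}(g,h)^2/\Var\,h\ge c\|v\|^2$.\qed

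\subsection{Proof of Proposition \ref{prop.old}}

The hypothesis gives $\E_Qr(x;\theta^*)^2\le21$, so $\|\theta^*\|\le C$ by Proposition \ref{prop.transfer}. For a sign vector $s$ on the $bd$ coordinates of $S$, let $u_s=\|\theta^*\|s/\sqrt{bd}$. Let $Y(x)$ be the sum of $|f_j(x)-\E_Pf_j|$ over these coordinates. The Hessian bound gives $\E_P\exp(u_s^\top(f-\E_Pf))\le C$, and hence
\[
\max_sr(x;\theta^*+u_s)\ge c\,r(x;\theta^*)\exp\big(\|\theta^*\|\,Y(x)/\sqrt{bd}\big).
\]
By \eqref{eq.P} and boundedness, $\E_PY\ge cd$ and $Y\le Cd$. So $P(Y\ge cd/2)\ge c'$ for some $c'>0$. Also $P(r(x;\theta^*)<c'/3)\le c'/3$. By sub-Gaussianity, a union bound over the $2^{bd}$ sign vectors and the Cauchy--Schwarz inequality, the left side of the display exceeds $C\sqrt d$ with $P$-probability less than $c'/3$.

Some point $x$ therefore has $Y(x)\ge cd/2$ and avoids both exceptional events. At this point the display gives $\exp(c\sqrt d\,\|\theta^*\|)\le C\sqrt d$. The claim follows from $\|\theta^*\|\ge\beta\sqrt d$.\qed

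\begingroup
\renewcommand{\refname}{Additional Reference}
\endgroup

\end{document}
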